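# Collaborative Compressive Detection of Unknown Signals: The Exact Secret Key Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parallel detection network, $N$ nodes compress their observations of an unknown signal, quantize them to $d$ levels, and encrypt them separately with a key shared with the fusion center (FC). An eavesdropper receives every message and must learn almost nothing about the signal. We ask how long the key must be if the FC may lose at most $\eta\to0$ in its error exponent. When the law of the quantized measurements ranges over a set with nonempty interior, the minimum is
$$(1+o(1))\,\frac{d-1}{\log_2 d}\cdot\frac{u\,(2\log_2N-u)}{4}\ \text{ bits},\qquad u=\min\Big\{\log_2\frac1\eta,\ \frac12\log_2N\Big\},$$
at every fixed leakage $\epsilon\in(0,1)$ in total variation. In particular, lossless detection from one-bit measurements takes $(\frac3{16}+o(1))\log_2^2N$ key bits. The same order of growth holds in every smooth finite-alphabet model. The upper bound comes from a cipher built on random subset sums. The lower bound covers all ciphers and uses the joints theorem of incidence geometry.

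## I. Introduction

In collaborative compressive detection, many nodes send low dimensional summaries of a high dimensional observation to an FC, which decides whether a signal is present [1]. The appeal of the method is universality, since the nodes need not know the signal. An eavesdropper (Eve) who overhears the summaries can make the same inference as the FC. A countermeasure should therefore be universal too.

Several countermeasures are surveyed in [2]. The authors in [1] let a secret subset of nodes inject artificial noise that makes Eve's deflection coefficient zero. That noise is tuned to the signal mean, and a zero deflection coefficient equalizes only the means of Eve's data. The designs in [4], [5] rely on Eve having a limited or noisy view of the transmissions. Stochastic ciphers, which randomly change quantized symbols according to secret parameters, were studied for estimation in [6] and for detection in [3], [7]–[9]. These works optimize within particular classes of ciphers.

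Related questions arise in cryptography. Homophonic substitution hides letter frequencies that are known to the encoder [10]. The short-key ciphers in [11], [12] use one encoder that sees the whole message. The closest recent model is that of [13], where separate clients hide their common distribution, apart from its hypothesis class, from a server that lacks the key. There, one key bit suffices for three candidate distributions, and a key of polynomial length suffices in general.

These results leave open how much shared secret is needed to blind Eve for all signals at once while preserving the performance of the FC. A one-time pad at each node uses $N\lceil\log_2d\rceil$ bits. We know of no earlier information-theoretic solution with a sublinear key, and of no superlogarithmic lower bound.

### A. Main Contributions

- We construct a universal cipher whose key has $O(\log^2N)$ bits and which costs the FC nothing. Shorter keys give a quantified loss.
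- We prove a converse for arbitrary randomized, node-dependent ciphers, with no bound on message size. For models with nonempty interior it matches the construction, including the leading constant, along the whole trade-off between key length and vanishing loss.
- For every smooth model we determine the key length up to a constant factor. As a consequence, the unencrypted error exponent is attainable with secrecy if the key length grows faster than $\log N$, and is not attainable with $O(\log N)$ bits.

Section II formulates the problem. Section III analyzes the cipher, and Section IV proves the converse. Section V combines them into the optimal design, and Section VI concludes.

## II. Collaborative Detection with Encrypted Measurements

We write $[d]=\{1,\dots,d\}$ and $\log=\log_2$, and $\mathbf e_a$ is a unit vector. Total variation distance is $\mathrm{TV}$, and $h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$ is the Hellinger distance. Recall that $\mathrm{TV}\le h$, that $h^2\le2\,\mathrm{TV}$, and that $h^2$ is subadditive over products. The letters $c,C$ denote positive constants independent of $N$.

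### A. Observation Model

Node $i\in[N]$ holds a letter $X_i\in[d]$, where $d\ge2$. The letters are i.i.d. with a probability mass function (pmf) $P$ that the nodes do not know.

**Definition 1.** A *model* is a set $\mathcal P$ of pmfs on $[d]$ whose entries are all at least some $\kappa>0$. It is *smooth* if it contains a nonconstant $C^2$ curve. It is *full* if it has nonempty interior in the probability simplex.

In quantized compressive detection, $X_i=\psi(\phi(\mathbf s_i+\mathbf v_i))$. Here $\mathbf v_i$ is white Gaussian noise, $\phi$ is a projection matrix of full row rank, and $\psi$ is a quantizer with $d$ cells of positive volume. The signal $\mathbf s_i$ lies in a fixed ball around $0$, and equals $0$ when absent.

The Gaussian location family is complete, so the pmfs produced by deterministic signals in the ball span $\mathbb R^d$. Hence an unknown deterministic signal gives a smooth model, which is full when $d=2$. An i.i.d. random signal with unknown law on the ball gives the convex hull of that model, which is full for every quantizer.

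### B. Encryption Model

The nodes and the FC share a key $K$, uniform on $\{0,1\}^L$ and independent of the data. Given $K=k$, node $i$ passes $X_i$ through a channel $W_{i,k}$, independently of the other nodes, and sends the output $Y_i$. The output alphabets are arbitrary finite sets. The collection $(W_{i,k})$ is a *cipher*. Eve knows the cipher and sees $Y^N=(Y_1,\dots,Y_N)$ without noise.

**Definition 2.** A cipher is *$\epsilon$-secret* if, for all $P,P'\in\mathcal P$, the laws of $Y^N$ under $P$ and $P'$ are within $\epsilon$ in total variation.

Equivalently, every test by Eve between two equally likely members of $\mathcal P$ errs with probability at least $(1-\epsilon)/2$.

### C. Hypothesis Testing at the Fusion Center

Without encryption, the Bayes error exponent for $P$ against $P'$ is the Chernoff information
$$\mathcal C(P,P')=\max_{0\le r\le1}\Big(-\ln\sum_aP(a)^{1-r}P'(a)^r\Big).$$
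Let $\mathcal C_k(P,P')$ be the Chernoff information between the two laws of $Y^N$ given $K=k$. The log-likelihood ratio of each message is bounded by $\ln(1/\kappa)$ in absolute value. The standard bounds [20] therefore place the FC's error probability, given $k$ and equal priors, between $e^{-\mathcal C_k-O(\sqrt N)}$ and $e^{-\mathcal C_k}$.

**Definition 3.** A cipher has *loss* at most $\eta$ if $\frac1N\mathbb E\,\mathcal C_K(P,P')\ge\mathcal C(P,P')-\eta$ for all $P,P'\in\mathcal P$. The least key length of an $\epsilon$-secret cipher with loss at most $\eta$ is $L^*(N,\eta,\epsilon)$.

Throughout, $\mathcal P$ and $\epsilon\in(0,1)$ are fixed, $N\to\infty$, and $\eta=\eta_N\ge0$ tends to zero at an arbitrary rate. Set
$$u=\min\{\log(1/\eta),\tfrac12\log N\},\qquad \Phi=\tfrac14\,u\,(2\log N-u).\tag{1}$$
Then $u\to\infty$ and $\frac38u\log N\le\Phi\le\frac12u\log N$.

## III. Performance Analysis of a Universal Cipher

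A node can hide its letter among decoy letters, but Eve then learns a short list of pmfs that contains $P$. We first perturb $P$ reversibly, by diverting a secret fraction of each letter to special symbols called tags. Eve can measure the frequency of each tag, but she does not know which letter it stands for.

### A. The Cipher

Fix a multiple $m$ of $d$, large enough that
$$\beta=\frac{m\log d}{d-1}-d\log\big(d(m+1)\big)-2>0.$$
Let $\iota=N^{-1/2}/\log N$ and $\zeta=\max\{c_1\eta,\iota\}$, so that $\log(1/\zeta)=(1+o(1))u$. Let $t_1=\lfloor\beta^{-1}\log(1/\zeta)\rfloor$. The constants $c_1$, $t_0$ and $J$ are chosen below.

The tags are arranged in blocks $t=t_0,\dots,t_1$, with $m$ tags in each. We first describe an ideal key, which has the following independent parts.

- Each tag $j$ has a *label* $a_j\in[d]$. In each block, independently, the labeling is uniform among those that use every letter $m/d$ times.
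- A tag $j$ in block $t$ has a *rate* $U_j=2^{-\beta t+t^{2/3}\Gamma_j}$. The $\Gamma_j$ are i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$.
- The pmfs $T,F_1,\dots,F_J$ are uniform on the simplex, and the slot $I$ is uniform on $[J]$.

We take $t_0$ large enough that $\sum_jU_j\le\kappa/2$ always holds. Every node acts as follows.

1. With probability $\zeta$, it replaces its letter by a sample from $T$. Call the result $\tilde X$. Its law is $\tilde P=(1-\zeta)P+\zeta T$.
2. It selects at most one tag, taking each $j$ with $a_j=\tilde X$ with probability $U_j$. If a tag is selected, that tag is the message.
3. Otherwise it sends a vector in $[d]^J$, with $\tilde X$ in slot $I$ and an independent sample from $F_l$ in each slot $l\ne I$.

The FC recovers $\tilde X$ from the message and the key.

### B. Secrecy Analysis

The main step is to show that the diverted mass has a well spread law, even when the rates are known. This is a random subset sum problem, as in [14]. We use a second moment argument in the spirit of [15]. Densities of vectors with a fixed coordinate sum refer to the first $d-1$ coordinates.

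**Lemma 1.** Let $f_U$ be the conditional density of $\zeta T-\sum_jU_j\mathbf e_{a_j}$ given $U=(U_j)$. Then $\mathbb E\int f_U^2\le C_0$, where $C_0$ depends only on $d$, $m$ and $t_0$.

*Proof.* Let $(a_j')$ be an independent copy of the labels. The density of $\zeta T$ is at most $C\zeta^{1-d}$, and $\zeta T\in[0,\zeta]^d$. Therefore
$$\mathbb E\int f_U^2\le C\zeta^{1-d}\,\Pr\Big[\Big\|\sum_jU_j(\mathbf e_{a_j}-\mathbf e_{a_j'})\Big\|_\infty\le\zeta\Big].\tag{2}$$

Fix both labelings, and view tag $j$ as an edge $\{a_j,a_j'\}$ on the vertex set $[d]$. Let $\Pi_t$ be the partition into connected components formed by blocks $t_0,\dots,t$. Let $n_t$ be its number of parts, with $n_{t_0-1}=d$. Adding edges in block order gives a spanning forest with $n_{t-1}-n_t$ edges from block $t$.

Condition on the rates outside the forest. Deleting a forest edge $j$ splits its tree in two. Summing the coordinates over one of the two sides shows that the event in (2) confines $U_j$ to a fixed interval of length $2d\zeta$. A rate in block $t$ has density at most $2\cdot2^{(\beta+1)t}$, and $\zeta^{-1}\le2^{(\beta+1)(t_1+1)}$. So, given the labels, the right side of (2) is at most
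$$C\zeta^{1-n_{t_1}}\prod_t2^{(\beta+1)t(n_{t-1}-n_t)}\le C\,2^{(\beta+1)t_0(d-1)}\prod_{t=t_0}^{t_1}2^{(\beta+1)(n_t-1)},\tag{3}$$
where we summed by parts in the exponent.

It remains to average the last product. Fix a partition $\Pi$ with $n\ge2$ parts. Given the labels $a_j$ of one block, the number of labelings $a'$ that keep all its edges inside parts of $\Pi$ is at most
$$\prod_{E\in\Pi}|E|^{m|E|/d}\le d^{\,m(d-n)/(d-1)}.$$
Here we used $x\log x\le(x-1)\frac{d\log d}{d-1}$ for $1\le x\le d$, which follows from convexity. A block has at least $d^m/(m+1)^d$ admissible labelings. Its edges thus respect $\Pi$ with probability at most $(m+1)^dd^{-m(n-1)/(d-1)}$. By the choice of $\beta$, this probability times $2^{(\beta+1)(n-1)}$ is at most $1/(2d^d)$.

The blocks are independent, and once $n_t=1$ it stays $1$. At most $d^{dr}$ sequences $(\Pi_t)$ have exactly $r$ terms with $n_t\ge2$. The last product in (3) therefore has mean at most $\sum_{r\ge0}2^{-r}=2$. ∎

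**Proposition 1.** For suitable constants $t_0$ and $J$ and all large $N$, the law of $Y^N$ under the ideal key is within $\epsilon/4$ of a law that does not depend on $P\in\mathcal P$.

*Proof.* Given the key, the messages are i.i.d. Tag $j$ has probability $w_j=U_j\tilde P(a_j)$. A vector message has independent coordinates whose laws form the list $F_1,\dots,F_J$, with $F_I$ replaced by
$$\hat P=\frac{(1-\zeta)P+\zeta T-\sum_jw_j\mathbf e_{a_j}}{1-\sum_jw_j}.\tag{4}$$
It suffices to show that the law of the pair ($w$, list) is within $\epsilon/4$ of the law of $(U,(F_1,\dots,F_J))$.

Condition on the labels and on $T$. Since $\tilde P\ge\kappa/2$, passing from $U$ to $w$ shifts each $\Gamma_j$ by at most $t^{-2/3}\log(2/\kappa)$. The square root of the density of $\Gamma_j$ has a derivative of $L^2$ norm $\pi/2$. So the conditional laws of $U$ and $w$ are within Hellinger distance
$$\frac\pi2\log\frac2\kappa\cdot\Big(m\sum_{t\ge t_0}t^{-4/3}\Big)^{1/2},$$
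which is at most $\epsilon/8$ for large $t_0$. At this cost we replace $w$ by $U$ everywhere. The vector (4) remains a pmf because $\sum_jU_j\le\kappa/2$.

Now let $g_U$ be the conditional density of $\hat P$ given $U$, relative to the uniform law on the simplex. Lemma 1 gives $\mathbb E\,g_U(F_1)^2\le C_0$. Relative to $J$ independent uniform pmfs, the list has conditional density $J^{-1}\sum_lg_U(F_l)$. By the Cauchy–Schwarz inequality, the remaining distance is at most $\frac12\sqrt{C_0/J}$. This is at most $\epsilon/8$ for large $J$. ∎

### C. Key Length and Detection Performance

**Theorem 1.** For every model, $L^*(N,\eta,\epsilon)\le(1+o(1))\frac{d-1}{\log d}\,\Phi$.

*Proof.* Round each $\sqrt{U_j}$ down to a multiple of $\iota$. Round $T$ and the $F_l$ to pmfs whose entries are multiples of $N^{-2}$. There are $O(\log N)$ tags, and $\sum_j\sqrt{U_j}=O(1)$. So the law of one message moves by $O(\iota^2\log N+N^{-2})=o(1/N)$ in squared Hellinger distance, and the law of $Y^N$ moves by $o(1)$ in total variation.

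If $c_1\eta<\iota$, we also omit step 1. In that case $h^2(P,\tilde P)=O(\iota^2)=o(1/N)$, so the law of $Y^N$ again moves by $o(1)$. The FC then recovers every $X_i$, and the loss is zero.

If $c_1\eta\ge\iota$, the FC recovers i.i.d. samples of $\tilde P$. The function $\mathcal C$ is Lipschitz on pmfs bounded below by $\kappa/2$. For every key the loss is thus at most $Cc_1\eta$, which is at most $\eta$ for small $c_1$.

A rounded rate in block $t$ is described by $\frac12(\log N-\beta t)+o(\log N)$ bits. The labels, the pmfs and the slot take $O(\log N)$ bits in total. Any law on $2^{L'}$ points can be generated to within $1/N$ from $L'+\lceil\log N\rceil$ uniform bits. The key length is therefore at most
$$\frac m2\sum_{t=t_0}^{t_1}(\log N-\beta t)+o(u\log N)=(1+o(1))\frac m\beta\,\Phi .$$
By Proposition 1, the cipher is $(\epsilon/2+o(1))$-secret. Finally, $m/\beta\to(d-1)/\log d$ as $m\to\infty$. ∎

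## IV. Limits of All Ciphers in the Presence of an Eavesdropper

The idea is easiest to see for $d=2$ and zero loss. With the key fixed, varying $P$ moves the logarithm of the message law along a line, up to an additive constant. The direction of that line is a $0/1$ vector. Secrecy forces many such lines, with different directions, to pass near a typical message law. An $n$-dimensional space contains at most $2^n$ vectors with $0/1$ entries, so these directions span a space of large dimension. The joints theorem then forces many message laws, and hence many keys.

We use the following form of that theorem, and recall its short proof.

**Lemma 2 ([16]–[18]).** Let $\mathcal Z\subset\mathbb R^s$ be finite and nonempty. Suppose each point of $\mathcal Z$ lies on $n$ lines with linearly independent directions, each containing at least $r\ge1$ points of $\mathcal Z$. Then $|\mathcal Z|\ge(r/n)^n$.

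*Proof.* We may take $r$ to be an integer, and a generic linear map reduces to $s=n$. If $|\mathcal Z|<\binom{r-1+n}{n}$, some nonzero polynomial of degree less than $r$ vanishes on $\mathcal Z$. Take one of least degree. It vanishes on all the lines, so its gradient vanishes on $\mathcal Z$. By minimality the gradient is identically zero. The polynomial is then a nonzero constant, which is impossible. Finally, $\binom{r-1+n}n\ge(r/n)^n$. ∎

Fix an $\epsilon$-secret cipher with loss at most $\eta$. We may assume $L\le\log^3N$, since otherwise there is nothing to prove. Raising $\eta$ to $N^{-1/2}$ if it is smaller, we may also assume $\eta=2^{-u}$.

### A. What the Fusion Center and the Eavesdropper Can Recover

We restrict the model to a family $P_\theta$, $\theta\in[0,c_0)^D$, where $c_0\le1$ is a small power of two.

*Full case.* Take $D=d-1$ and $P_\theta(a)\propto P_0(a)e^{\theta_a}$, where $P_0$ is an interior point and $\theta_d=0$.

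*Smooth case.* Take $D=1$, and let $\chi_\theta(a)=\partial_\theta\ln P_\theta(a)$ be the score of the curve. Restrict to a short interval at a point where the score takes the largest number of distinct values. This number is at least two. On the interval, the level sets of the score do not change, and neither does the conditional law of the letter within each level set.

Merge each level set into one letter. This preserves $\mathcal C$. It also preserves the message laws, since a node can regenerate the original letter with private randomness. So, after possibly decreasing $d$, the $d$ scores are distinct. Shortening the interval, we also have $\mathbb E_\theta[\chi_\theta\chi_{\theta'}]\ge c$ for all $\theta,\theta'$.

In both cases the family contains a pair $P,P'$ whose likelihood ratios $P'(a)/P(a)$ are distinct. The loss constraint is used only for this pair.

Let $\Omega$ be the set of pairs $(i,y)$ consisting of a node and one of its messages. For a decoder $\xi_k:\Omega\to[d]$, put
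$$p_k=\frac1N\sum_{i,a}\ \sum_{y:\,\xi_k(i,y)\ne a}W_{i,k}(y|a).$$

**Lemma 3.** There are decoders with $\mathbb E\,p_K\le C\eta$.

*Proof.* Consider one channel $W$ with input $X\sim P$ and output $Y$. Let $\xi$ be its maximum a posteriori decoder, and put $p(W)=\sum_aW(\xi\ne a|a)$ and $\Lambda=P'(X)/P(X)$. The values of $\Lambda$ are distinct, so $\mathbb E\operatorname{Var}(\Lambda|Y)\ge c\,p(W)$.

Let $f(r)=-\ln\mathbb E\Lambda^r$ and $f_W(r)=-\ln\mathbb E(\mathbb E[\Lambda|Y])^r$. Strong concavity of $x^r$ on $[\kappa,1/\kappa]$ gives $f(r)-f_W(r)\ge c\,r(1-r)p(W)$. Also $0\le f(r)\le Cr(1-r)$. Hence $f_W\le(1-c\,p(W))f$. Summing over the nodes and maximizing over $r$ gives $\mathcal C_k/N\le(1-c\,p_k)\,\mathcal C(P,P')$. Now average over $k$. ∎

Let $\Theta$ be the grid of spacing $2^{-\lceil\log N\rceil}$ in $[0,c_0)^D$, and let $\pi$ be the uniform law on $\Theta$. A *state* is a pair $x=(k,\theta)$ with $\theta\in\Theta$. There are at most $2^L(2N)^D$ states. Each state defines a pmf on $\Omega$,
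$$Q_x(i,y)=\frac1N\sum_aP_\theta(a)W_{i,k}(y|a).$$
Put $\delta=N^{-1/2}\log^2N$.

**Lemma 4.** There are a pmf $\nu$ on states and weights $\lambda(k,\theta,v)\ge0$, where $v$ ranges over states, with total weight at least $1-\epsilon-o(1)$ and
$$\sum_v\lambda(k,\theta,v)\le2^{-L}\pi(\theta),\qquad\sum_k\lambda(k,\theta,v)\le\pi(\theta)\nu(v).\tag{5}$$
Every triple of positive weight satisfies $h(Q_{k,\theta},Q_v)\le\delta$ and $p_k\le u\eta$.

*Proof.* Let $V$ be Eve's maximum likelihood estimate of the state. The Bhattacharyya bound gives $\Pr(V=v|x)\le\exp(-\frac N2h^2(Q_x,Q_v))$. By a union bound, $h(Q_x,Q_V)\le\delta$ with probability $1-o(1)$, uniformly in $x$.

Let $\nu_\theta$ be the law of $V$ under $P_\theta$ with a random key, and let $\nu=\nu_0$. The weights
$$2^{-L}\pi(\theta)\Pr(V=v|k,\theta)\min\{1,\nu(v)/\nu_\theta(v)\}$$
satisfy (5). By secrecy their sum is at least $1-\epsilon$. Deleting the triples that violate either of the last two conditions removes weight $o(1)$, by the preceding paragraph and Lemma 3. ∎

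From now on, "triple" means a triple of positive weight.

### B. Geometry of the Message Laws

Fix $\alpha\in(0,1/4)$, and let $R=\lceil u^2\rceil$ and $b=2^{\lceil\sqrt u\rceil}$. Put $q_*=1$ in the full case and $q_*=(bR^2)^d$ in the smooth case. Let $B$ be the least power of two that is at least $R^4q_*b$. Then
$$\frac{\log B}{\log b}\to1\ \text{ (full case)},\qquad\frac{\log B}{\log b}\to d+1\ \text{ (smooth case)}.\tag{6}$$
Let $\Delta_0$ be the least power of two that is at least $N^{\alpha-1/2}$. For $\ell\ge0$, define
$$\Delta_\ell=B^\ell\Delta_0,\qquad\tau_\ell=\Delta_\ell/R^2,\qquad\delta_\ell=R^{2\ell}\delta,\qquad\sigma_\ell=\min\{u,\log(N\Delta_\ell^2)\}.$$

Call $\ell$ a *level* if $\Delta_\ell\le B^{-3}$. At a fixed level we write $\Delta,\tau,\sigma$ without the index, and we put $\rho=2^{-(1-\alpha/2)\sigma}$. All estimates below hold for large $N$, uniformly over levels.

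There are $O(\log N/\sqrt u)$ levels, so $\delta_\ell=N^{-1/2+o(1)}$. Also $N\Delta^2\ge N^{2\alpha}$ and $B=2^{O(\sqrt u)}$. It follows that
$$\sigma\ge4\alpha u,\qquad\max\{\delta_\ell^2/\tau^2,\ Bu\eta,\ \delta\}\le\rho.\tag{7}$$

The next lemma arranges the parameters so that $\ln P_\theta$ moves along a lattice.

**Lemma 5.** At each level there is a set $\Theta'\subset\Theta$ with $\pi(\Theta')\ge1-R^{-4}$, and for each $\theta\in\Theta'$ there is a map $z^\theta:[d]\to\mathbb Z^D$ with entries $O(q_*)$, such that the following hold.

(a) For each $j\in[D]$, the set $\Theta'$ is partitioned into *$j$-progressions* $(\theta^1,\dots,\theta^b)$. On each of these, $z^\theta$ is a fixed map $z=(z_1,\dots,z_D)$, and
$$\ln\frac{P_{\theta^{t'}}(a)}{P_{\theta^t}(a)}=(t'-t)\Delta z_j(a)+\text{const}+O(\tau),$$
where the constant does not depend on $a$. The left side is $O(q_*b\Delta)$.

(b) If $z^\theta=z^{\theta'}=z$, the laws of $z(X)$ under $P_\theta$ and $P_{\theta'}$ are at least $c\|\theta-\theta'\|$ apart in total variation.

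*Proof.* In the full case, take $\Theta'=\Theta$, $z(a)=\mathbf e_a$ for $a<d$, and $z(d)=0$. Use progressions with step $\Delta\mathbf e_j$. Part (a) is immediate. Part (b) holds because $z$ is injective and $\theta$ is a Lipschitz function of $P_\theta$.

In the smooth case, cut the interval into pieces of length $B\Delta$. For a piece with left end $\bar\theta$, Dirichlet's approximation theorem gives an integer $1\le q\le q_*$ and integers $z(a)$ with $|q\chi_{\bar\theta}(a)-z(a)|\le1/(bR^2)$ for all $a$. Pack the piece with intervals of length $qb\Delta$, and split their grid points into progressions with step $q\Delta$. The fraction left over is at most $qb/B\le R^{-4}$.

The logarithm in (a) equals $(t'-t)q\Delta(\chi_{\bar\theta}(a)+O(B\Delta))$. The error in (a) is thus $O(\Delta/R^2+B^2\Delta^2)=O(\tau)$. For (b), the function $z/q$ is bounded, and $\partial_\theta\mathbb E_\theta[z/q]=\mathbb E_\theta[\chi_\theta z/q]\ge c$ on the whole interval. ∎

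We need neighborhoods that allow both a uniform multiplicative error and a small Hellinger error. Let $h_\tau(Q,Q')=\|(\sqrt Q-e^\tau\sqrt{Q'})_+\|_2$. The triangle inequality gives
$$h_{\tau+\tau'}(Q,Q'')\le h_\tau(Q,Q')+e^\tau h_{\tau'}(Q',Q'').\tag{8}$$
Let $\mathcal B_\ell(x)$ be the set of states $x'$ for which both $h_{\tau_\ell}(Q_x,Q_{x'})$ and $h_{\tau_\ell}(Q_{x'},Q_x)$ are at most $\delta_\ell$. These balls increase with $\ell$.

At level $\ell$ we allow two kinds of steps between states, each with an *increment* $\Omega\to\mathbb Z$.

- A *short step* goes from $x$ to any $x'\in\mathcal B_\ell(x)$. Its increment is $0$.
- A *long step* goes from $(k,\theta^t)$ to $(k,\theta^{t'})$ within a $j$-progression, where $p_k\le u\eta$. Its increment is $(t'-t)\,z_j\circ\xi_k$.

Both kinds are reversible. For every triple, $(k,\theta)$ and $v$ are joined by a short step.

**Lemma 6.** Let $x_0,\dots,x_r$ be a path of $r\le10R$ steps. Then $x_r\in\mathcal B_{\ell+1}(x_0)$. Moreover, there is a set $A\subset\Omega$ whose complement has measure $O(R\rho)$ under both $Q_{x_0}$ and $Q_{x_r}$, with the following property. On $A$, the $Q_{x_i}$ are positive and within a factor $2$ of one another, and each step satisfies
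$$\ln(Q_{x_i}/Q_{x_{i-1}})=\Delta\cdot\text{increment}+\text{const}+O(\tau).\tag{9}$$

*Proof.* Consider first a short step from $Q$ to $Q'$. Where $Q>e^{4\tau}Q'$, we have $\sqrt Q-e^\tau\sqrt{Q'}\ge(1-e^{-\tau})\sqrt Q$. This set therefore has measure $O(\delta_\ell^2/\tau^2)=O(\rho)$ under both pmfs. The same is true with $Q$ and $Q'$ exchanged. Outside these sets and the common null set, $|\ln(Q'/Q)|\le4\tau$.

For a long step, $Q'(\omega)/Q(\omega)$ is the posterior mean of $P_{\theta^{t'}}(X)/P_{\theta^t}(X)$ given $\omega$. Hence $\ln(Q'/Q)=O(q_*b\Delta)$ on the common support. By Markov's inequality, the posterior probability of $X\ne\xi_k(\omega)$ is at most $1/B$ outside a set of measure $O(Bp_k)=O(\rho)$ under both pmfs. Outside that set, Lemma 5(a) gives (9), since $q_*b\Delta/B\le\tau$.

We have $Rq_*b\Delta=o(\tau_{\ell+1})$, $\tau_{\ell+1}=o(1)$ and $R\delta_\ell=o(\delta_{\ell+1})$. The first claim now follows from (8).

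Let $A_i$ be the good set of step $i$, and let $A=\bigcap_iA_i$. On $A_1\cap\dots\cap A_{i-1}$, the pmfs $Q_{x_0},\dots,Q_{x_{i-1}}$ agree within a factor $e^{O(Rq_*b\Delta)}\le2$. So $Q_{x_0}(A^c)\le2\sum_iQ_{x_{i-1}}(A_i^c)=O(R\rho)$. Reversing the path gives the bound for $Q_{x_r}$. ∎

### C. Lower Bound on the Key Length

Next, we show that $\nu$ grows quickly at every level. Define
$$n_\ell=\Big\lfloor(1-2\alpha)\frac{D\sigma_\ell}{\log d}\Big\rfloor,\qquad G_\ell=b^{(1-\alpha)n_\ell}.$$

**Proposition 2.** At every level, the triples $(k,\theta,v)$ with
$$\nu(\mathcal B_{\ell+1}(v))\le G_\ell\,\nu(\mathcal B_\ell(v))\tag{10}$$
have total weight at most $4/u$.

*Proof.* Write $n=n_\ell$, $G=G_\ell$ and $\gamma=1/u$, and suppose the claim fails. Keep only the triples that satisfy (10) and have $\theta\in\Theta'$. Their weight exceeds $3\gamma$.

A *row* consists of a key $k$, an index $j$ and a $j$-progression. Each triple belongs to $D$ rows. The *capacity* of a row is $2^{-L}b/|\Theta|$, so the capacities sum to at most $D$. By (5), each of the $b$ positions in a row carries at most $1/b$ of its capacity, and each $v$ carries weight at most $\nu(v)$.

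*Step 1: Localization.* Repeatedly delete all triples at any $v$ whose remaining weight is below $\gamma\nu(v)$, and all triples in any row whose remaining weight is below $\gamma/D$ times its capacity. At most $2\gamma$ is deleted in total. Let $\mathcal S\ne\emptyset$ be the set of $v$ that still carry triples.

For $v\in\mathcal S$, let $\mathcal N(v)$ be the set of $v'\in\mathcal S$ whose ball $\mathcal B_\ell(v')$ meets $\mathcal B_\ell(v)$. Form a graph on $\mathcal S$ by joining $v$ to $v'$ if $v'\in\mathcal N(v)$, or if they have remaining triples in a common row. Each edge is a path of at most three steps. Choose $v_0\in\mathcal S$ maximizing $\nu(\mathcal N(v_0))$, and let $\mathcal U_r$ be the graph ball of radius $r$ around $v_0$.

Take a maximal set $\mathcal T\subset\mathcal U_R$ whose balls $\mathcal B_\ell$ are pairwise disjoint. By Lemma 6, all these balls lie in $\mathcal B_{\ell+1}(v)$ for each $v\in\mathcal T$. Applying (10) to the member whose ball has the least measure gives $|\mathcal T|\le G$.

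By maximality, each $v\in\mathcal U_R$ lies in $\mathcal N(\bar v)$ for some representative $\bar v\in\mathcal T$. Thus $\nu(\mathcal U_R)\le G\,\nu(\mathcal N(v_0))\le G\,\nu(\mathcal U_1)$. Since $\log G=O(u^{3/2})<R-1$, some $1\le r<R$ satisfies $\nu(\mathcal U_{r+1})\le2\nu(\mathcal U_r)$.

Put $M=\nu(\mathcal U_r)$, and keep only the triples with $v\in\mathcal U_r$. Their weight is at least $\gamma M$. Before this last restriction, every triple in a row that they use had $v\in\mathcal U_{r+1}$. Those rows therefore have total capacity at most
$$(D/\gamma)\cdot D\,\nu(\mathcal U_{r+1})\le2D^2M/\gamma.\tag{11}$$

*Step 2: Passing to exact lines.* Let $s=\lceil2^{(1-\alpha)\sigma}\rceil$. By (7), $sR\rho=o(1)$. Draw $\omega_0,\dots,\omega_s$ independently from $Q_{v_0}$. For a state $x$, define $Z(x)\in\mathbb Z^s$ by rounding to the nearest integer each of the numbers
$$\frac1\Delta\Big(\ln\frac{Q_x}{Q_{v_0}}(\omega_i)-\ln\frac{Q_x}{Q_{v_0}}(\omega_0)\Big),\qquad i\in[s].$$
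Undefined entries are set to $0$. The *direction* of a row is the vector $g\in\mathbb Z^s$ with
$$g_i=z_j(\xi_k(\omega_i))-z_j(\xi_k(\omega_0)).$$
Call a triple $(k,\theta,v)$ *exact* if in each of its rows, writing $\theta=\theta^t$,
$$Z(\bar v)=Z(k,\theta^1)+(t-1)g.\tag{12}$$

To check (12), take a path from $v_0$ to $v$ of at most $3R$ steps. Continue it through $(k,\theta^t)$, $(k,\theta^1)$, $(k,\theta^t)$ and $v$, and then by two short steps to $\bar v$. With probability $1-O(sR\rho)$, all the samples lie in the set $A$ that Lemma 6 gives for this path.

On that event, the constants in (9) cancel in the numbers being rounded, and the accumulated error is $O(R\tau/\Delta)=O(1/R)<1/2$. So $Z$ changes along the path exactly by the differences of the increments, which gives (12). Each triple is therefore exact with probability $1-o(1)$.

*Step 3: The directions are diverse.* The *pattern* of a triple consists of the map $z=z^\theta$ and the values $z(\xi_k(\omega_i))$ for $0\le i\le s$.

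Consider two triples $(k,\theta,v)$ and $(k',\theta',v)$ with the same $z$ and with $\|\theta-\theta'\|\ge R/s$. Under $Q_v$, the law of $\xi_k$ is within $p_k+\delta\le2\rho$ of $P_\theta$. Likewise, the law of $\xi_{k'}$ is within $2\rho$ of $P_{\theta'}$. By Lemma 5(b), the set $\{z\circ\xi_k\ne z\circ\xi_{k'}\}$ has $Q_v$-measure at least $cR/s-4\rho$.

Apply Lemma 6 to a path from $v_0$ to $v$. The same set then has $Q_{v_0}$-measure at least $\frac12(cR/s-O(R\rho))\ge cR/(4s)$. So the two patterns agree with probability at most $e^{-cR/4}\le s^{-D}$.

By (5), the triples at $v$ with $\|\theta-\theta'\|<R/s$ have weight $O((R/s)^D)\,\nu(v)$. Hence the triples at $v$ that share the pattern of a given triple have expected weight $O((R/s)^D)\,\nu(v)$. Call the triple *crowded* if this weight exceeds $R\,(R/s)^D\nu(v)$. By Markov's inequality, this has probability $O(1/R)$.

We can now fix the samples so that the exact, uncrowded triples have weight at least $\gamma M/2$. Keep only those triples.

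*Step 4: Finding joints.* Repeat the following two deletions for as long as possible.

- Delete the triples of any row whose remaining weight is below $\gamma^3$ times its capacity.
- Delete the triples at any $v$ if the directions of their rows span a space of dimension less than $n$.

By (11), the first rule removes at most $2D^2\gamma^2M=o(\gamma M)$ in total.

For the second rule, note that vectors in a space of dimension less than $n$ are determined by a fixed set of at most $n-1$ coordinates. A pattern at $v$ is then determined by $z$, by $\xi_k(\omega_0)$, and by the letters $\xi_k(\omega_i)$ at those coordinates. So at most $(Cq_*)^{dD}d^n$ patterns occur. No remaining triple is crowded, so the weight deleted at $v$ is at most
$$(Cq_*)^{dD}d^n\,R^{D+1}s^{-D}\,\nu(v)\le2^{-\alpha D\sigma+O(\sqrt u)}\nu(v)=o(\gamma)\,\nu(v),$$
by (7). This rule also removes $o(\gamma M)$ in total, and some triples survive.

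Let $\mathcal Z$ be the set of points $Z(\bar v)$ for the surviving $v$. Then $|\mathcal Z|\le|\mathcal T|\le G$. Each surviving $v$ has triples in $n$ rows with independent directions, and each of these rows has at least $\gamma^3b$ occupied positions. By (12), every point of $\mathcal Z$ lies on $n$ lines with independent directions, each containing at least $\gamma^3b$ points of $\mathcal Z$. Since $b^\alpha>nu^3$, Lemma 2 gives
$$|\mathcal Z|\ge(\gamma^3b/n)^n>b^{(1-\alpha)n}=G.$$
This is a contradiction. ∎

**Theorem 2.** For a full model, $L^*(N,\eta,\epsilon)\ge(1-o(1))\frac{d-1}{\log d}\,\Phi$. For a smooth model, $L^*(N,\eta,\epsilon)\ge(1-o(1))\frac{\Phi}{(d+1)\log d}$.

*Proof.* The balls are nested and contain their centers. So every $v$ with $\nu(v)>0$ satisfies
$$\log\frac1{\nu(v)}\ge\sum_\ell\log\frac{\nu(\mathcal B_{\ell+1}(v))}{\nu(\mathcal B_\ell(v))},$$
where the sum is over levels and every term is nonnegative.

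Average this inequality with the weights $\lambda$, normalized to total one. By Jensen's inequality, (5) and the bound on the number of states, the left side becomes at most $L+O(\log N)$. By Proposition 2, the right side becomes at least $(1-O(1/u))\sum_\ell\log G_\ell$.

The points $x_\ell=\log(\sqrt N\Delta_\ell)$ have spacing $\log B$. They run from $\alpha\log N+O(1)$ to $\frac12\log N-O(\sqrt u)$, and $\sigma_\ell=\min\{u,2x_\ell\}$. Therefore
$$\log B\sum_\ell\sigma_\ell\ \ge\ \int_0^{\frac12\log N}\min\{u,2x\}\,dx-(\alpha+o(1))\,u\log N\ \ge\ (1-3\alpha)\Phi,$$
because the integral equals $\Phi$. Combining these estimates gives
$$L\ge(1-O(\alpha)-o(1))\,\frac D{\log d}\cdot\frac{\log b}{\log B}\,\Phi .$$
Apply (6) and let $\alpha\to0$. In the smooth case, merging letters can only have decreased $d$, which increases the constant. ∎

## V. System Design with Secrecy Guarantees

### A. Optimal Key Length

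Theorems 1 and 2 together solve the design problem.

**Theorem 3.** Fix $\epsilon\in(0,1)$, and let $\eta=\eta_N\ge0$ tend to zero. For every full model on $d$ letters,
$$L^*(N,\eta,\epsilon)=(1+o(1))\,\frac{d-1}{\log d}\cdot\frac{u\,(2\log N-u)}4,\qquad u=\min\Big\{\log\frac1\eta,\ \frac12\log N\Big\}.$$
For every smooth model, $L^*(N,\eta,\epsilon)$ lies between two positive constant multiples of $u\log N$ for large $N$.

The leading term does not depend on $\epsilon$. Thus, in a full model, a key that is shorter by a fixed fraction forces the leakage to tend to one. Setting $u=\frac12\log N$ gives the cost of lossless detection.

**Corollary 1.** For a full model and $0\le\eta\le N^{-1/2}$,
$$L^*(N,\eta,\epsilon)=\Big(\frac{3(d-1)}{16\log d}+o(1)\Big)\log^2N .$$
The same key length is necessary and sufficient if the FC must recover every $X_i$ exactly.

*Proof.* The formula is a case of Theorem 3. Exact recovery implies zero loss, and the cipher of Theorem 1 with $\eta=0$ gives exact recovery. ∎

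**Corollary 2.** Fix a smooth model and $\epsilon\in(0,1)$. If $L_N/\log N\to\infty$, there are $\epsilon$-secret ciphers with $L_N$ key bits under which the FC attains the error exponent $\mathcal C(P,P')$ for all $P,P'\in\mathcal P$. If $L_N=O(\log N)$, there are none.

*Proof.* For the first claim, apply Theorem 1 with $\eta\to0$ slowly enough. Its loss bound holds for every key.

For the second, Jensen's inequality and the bounds in Section II-C show that the FC errs with probability at least $\exp(-\mathbb E\,\mathcal C_K-O(\sqrt N))$. Attaining the exponent therefore forces vanishing loss for the pair used in Lemma 3. The proof of Theorem 2 then gives $L_N/\log N\to\infty$. ∎

### B. Does Compression Help?

The authors in [1] found that, under their zero-deflection condition, secrecy does not depend on the compression ratio. When secrecy is measured by the key it requires, compression by quantization has two effects.

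Among full models, coarser quantization is cheaper. At a fixed vanishing loss, the key length is asymptotically proportional to $(d-1)/\log d$.

Quantizing at all can be more expensive than not quantizing. Suppose the signal is deterministic, and the nodes send $\phi(\mathbf s+\mathbf v_i)$ plus a common secret offset. Draw the offset uniformly from a large fixed cube and round it to precision $1/N$. A bounded shift barely changes the uniform law on a large cube, and the rounding changes the law of the messages by $O(N^{-1/2})$. This scheme is therefore $\epsilon$-secret and lossless with $O(\log N)$ key bits. If the cipher acts on the output of any finite quantizer instead, Theorem 3 shows that order $\log^2N$ bits are required.

A single encoder holding all the quantized letters also needs only $O(\log N)$ bits for detection, since it can apply a one-time pad to their histogram. The extra logarithmic factor thus comes from quantization and separate encoding together.

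## VI. Conclusion and Future Work

We determined how much secret key a parallel detection network needs to hide an unknown signal from an eavesdropper who receives every message. For full models, the trade-off between key length and vanishing detection loss is exact to leading order. For all smooth models, it is exact up to a constant factor.

Several questions remain. The leading constant is open for smooth models that are not full. The converse also applies when $\epsilon=0$, but the construction needs $\epsilon>0$, and its number of decoy slots grows rapidly as $\epsilon$ decreases. The key cost of exactly zero leakage, and of messages restricted to the original $d$ letters, is not settled here.
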